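\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}

\newcommand{\rit}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{On stable concentration and isoperimetry in normed spaces:\\
worst-case asymptotics and Rademacher type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $\alpha$-stable vectors in the finite-dimensional subspaces of an infinite-dimensional Banach space whose spectral measure has mass at most $s$ and weak second moment at most $\lambda\le s$. We show that the largest deviation of a $1$-Lipschitz function from its median, at probability level $p$, is equivalent as $p\to0$ to
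$\max\{\kappa\sqrt{2\log(1/p)},(s/(\alpha p))^{1/\alpha}\}$,
uniformly in $s$, $\lambda$ and $\alpha\in[\alpha_0,2)$, for any $\alpha_0>0$. Here $\kappa^\alpha=\lambda/(2-\alpha)$ if the space has non-trivial type, and $\kappa^\alpha=s/(2-\alpha)$ otherwise. The smallest boundary measure is likewise equivalent to an infimal convolution of a Gaussian term and a Pareto term; for non-trivial type, the matching example requires $\lambda/s\to0$. Both results rest on a finite range form of the Gaussian isoperimetric inequality, valid for every $\alpha\in(0,2)$.

\medskip\noindent
{\bf AMS 2020 Subject Classification.} 60E07, 60E15, 60B11, 46B09.
\end{abstract}

\section{Introduction and preliminaries}

This note determines the worst-case behavior of the deviation probability
\begin{equation}\label{eq:dev}
P(f(X)-m\ge x),
\end{equation}
where $X$ is an $\alpha$-stable vector in $\rit^d$, $f$ is $1$-Lipschitz for a given norm $\|\cdot\|$, and $m$ is a median of $f(X)$. It also treats the underlying isoperimetric problem. The estimates are uniform as $\alpha\to2$, which is when a Gaussian range appears ahead of the polynomial tail.

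Let $\sigma$ be the spherical part of the L\'evy measure, carried by the unit sphere $S$ of the norm, let $\|\cdot\|_*$ be the dual norm, and set
\begin{equation}\label{eq:sl}
s=\sigma(S),\qquad
\lambda=\sup_{\|\theta\|_*\le1}\int_S\langle\theta,\xi\rangle^2\sigma(d\xi)\le s,\qquad
\rho=(s/\alpha)^{1/\alpha}.
\end{equation}
Houdr\'e and Marchal \cite{HM} bounded \eqref{eq:dev} by a multiple of $s/x^\alpha$ for large $x$. Bounds of the form $(1+\eps)\exp(-c(2-\alpha)x^\alpha/s)$ on a finite interval were obtained in \cite{M,BHP} for $\alpha$ near $2$, and by Breton and Houdr\'e \cite{BH} for all $\alpha$. In these bounds $s$ acts as the trace of a covariance. The Gaussian inequality \cite{Bor,ST} involves only the weak variance, whose counterpart is $\lambda$. For the Euclidean norm, $\lambda=s/d$ when $X$ is rotationally invariant or has i.i.d.\ coordinates.

In Section \ref{sec:upper} we put $\kappa^\alpha=\lambda/(2-\alpha)$ for a norm of Rademacher type $q>1$, with constants depending on $q$ and on the type constant, and $\kappa^\alpha=s/(2-\alpha)$ for an arbitrary norm. Section \ref{sec:finite} gives a Gaussian isoperimetric inequality for sets whose measure is not too close to $0$ or $1$. It covers small and intermediate values of $x$ for all $\alpha\in(0,2)$. For $\alpha\ge\alpha_0>0$, Section \ref{sec:whole} shows that
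\[
P(f(X)-m\ge Cx)\le\max\big\{e^{-x^2/(2\kappa^2)},\,(\rho/x)^\alpha\big\},\qquad x>0,
\]
where $C$ can be taken arbitrarily close to $1$ when the right-hand side is small. Section \ref{sec:profile} gives the corresponding bound on the boundary measure, including the transition between the two regimes.

Section \ref{sec:opt} contains the main result, Proposition \ref{prop:main}. In every infinite-dimensional Banach space these bounds are asymptotically attained (for the boundary measure in the case of non-trivial type, when $\lambda/s\to0$). In particular, the scale $(s/(2-\alpha))^{1/\alpha}$ of \cite{BH} can be replaced by $(\lambda/(2-\alpha))^{1/\alpha}$ if and only if the space has non-trivial type. Optimality is meant over all laws with given bounds on $s$ and $\lambda$, and not law by law.

Weak variances appear in Fuk--Nagaev inequalities for norms of sums, see \cite{EL}. Isoperimetric inequalities with heavy tails are known for convex measures \cite{Bob07} and for product measures \cite{CGGR}. For isoperimetry on the Poisson space, see \cite{HP}.

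As in \cite{HM,BH}, the proofs begin by removing the large jumps. For what remains we prove an inequality of Bobkov's type \cite{Bob97}, by a jump version of the martingale method of \cite{CHL,BM}. Differences are turned into derivatives by the radial integration by parts behind Hardy's inequality; that inequality is applied to real stable laws in \cite{ACDH}. The splitting into an $\ell^2$ part and an $\ell^1$ part is modelled on Talagrand's inequality for the exponential measure \cite{T}.

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, $\bar\Phi=1-\Phi$ and $I=\varphi\circ\Phi^{-1}$. The function $I$ is concave, symmetric about $1/2$, and vanishes at $0$. It satisfies $I'=-\Phi^{-1}$, $|I(u)-I(v)|\le I(|u-v|)$, and $I(p)\sim p\sqrt{2\log(1/p)}$ as $p\to0$. For a Borel set $A$ and a law $\mu$, we write
\[
A_h=\{y:\operatorname{dist}(y,A)<h\},\qquad
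\mu^+(A)=\liminf_{h\downarrow0}\frac{\mu(A_h\setminus A)}h .
\]
A \emph{test function} is a smooth $g:\rit^d\to[0,1]$ with bounded derivatives.

\section{Stable random vector in a normed space}\label{sec:upper}

Let $\alpha\in(0,2)$, and let $X$ have an infinitely divisible law $\mu$ with arbitrary drift, no Gaussian part, and L\'evy measure
\[
\nu(A)=\int_S\sigma(d\xi)\int_0^\infty\ind_A(r\xi)\,r^{-1-\alpha}dr,\qquad \sigma\neq0 .
\]
We view $X$ as the value at time $1$ of a L\'evy process. For $R>0$, let $N_R$ be the number of jumps of norm larger than $R$ and $Z_R$ their sum. Then $N_R$ is Poisson with mean $(\rho/R)^\alpha$, and $Y_R=X-Z_R$ is independent of these jumps.

The norm has type $q\in(1,2]$ with constant $T$ if
$E\|\sum\epsilon_ix_i\|\le T(\sum\|x_i\|^q)^{1/q}$
for all finite families $(x_i)$, where the $\epsilon_i$ are independent symmetric signs. Everything in this section holds for either of the following choices of $(\kappa,\gamma)$:
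\begin{itemize}
\item[(i)] the norm has type $q$ with constant $T$, $\kappa=(\lambda/(2-\alpha))^{1/\alpha}$ and $\gamma=\sqrt T/(q-1)\ge1$;
\item[(ii)] the norm is arbitrary, $\kappa=(s/(2-\alpha))^{1/\alpha}$ and $\gamma=1$.
\end{itemize}
The Euclidean norm falls under (i) with $\gamma=1$.

We shall use the Bernstein form of the Bennett inequality on Poisson space, which follows from \cite[Prop.~2.2]{BHP}, see also \cite{Wu}. Let $\Psi$ be a square integrable functional of a Poisson process with intensity $\pi$. If adding a point $z$ changes $\Psi$ by at most $k(z)\le k_0$, and if $\int k^2d\pi\le v$, then
\begin{equation}\label{eq:bern}
P\big(\Psi>E\Psi+\ell\sqrt v+k_0\ell^2/6\big)\le e^{-\ell^2/2},\qquad \ell>0 .
\end{equation}
The truncated vector is handled by the following lemma.

\begin{lemma}\label{lem}
Let $R\ge\rho$, $\delta\in(0,1/2)$ and $K=\kappa+12\gamma R\sqrt{\log(1/\delta)}$. For every test function $g$,
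\begin{equation}\label{eq:bob}
I(Eg(Y_R))\le EI(g(Y_R))+K\,E\|\nabla g(Y_R)\|_*+2\varphi(0)\delta .
\end{equation}
\end{lemma}

\begin{proof}
Put $\ell=\sqrt{2\log(1/\delta)}\ge1$. Let $(Y(t))_{t\le1}$ be the L\'evy process with $Y(1)=Y_R$, and write its jumps as $r_t\xi_t$, with $0<r_t\le R$ and $\xi_t\in S$. Sums and products below run over the jump times.

\smallskip\noindent
\emph{Step 1: a weighted quadratic variation.} Define
\[
\psi(r)=r^{1+\alpha}\int_r^Ru^{-1-\alpha}du=\frac r\alpha\big(1-(r/R)^\alpha\big),\qquad
Q_t=\sup_{\|\theta\|_*\le1}\sum_{u\le t}\psi(r_u)^2\langle\theta,\xi_u\rangle^2 .
\]
We have $\psi(r)\le r/\alpha$ and $\psi(r)\le r\log(R/r)\le\min(R/e,\sqrt{rR})$. Direct integration gives $\int_0^R\psi^2r^{-1-\alpha}dr=R^{2-\alpha}/(4-\alpha^2)$. Since $s\le\alpha R^\alpha$, for any $q\in(1,2]$ the bound $\psi^{2q}\le\alpha^{-1}r^2\log(R/r)(rR)^{q-1}$ gives
\begin{equation}\label{eq:psi}
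s\int_0^R\psi^{2q}r^{-1-\alpha}dr\le R^{2q}\int_0^1x^{q-\alpha}\log\frac1x\,dx\le\frac{R^{2q}}{(q-1)^2}.
\end{equation}
We claim that
\begin{equation}\label{eq:EQ}
EQ_1\le\frac{\kappa^\alpha R^{2-\alpha}}{2+\alpha}+4\gamma^2R^2 .
\end{equation}
In case (ii), this follows from $Q_1\le\sum\psi(r_t)^2$. In case (i), center the sum and compare it with an independent copy. The difference of the two point processes is a Poisson process of double intensity with independent signs. Hence
\[
EQ_1-\frac{\lambda R^{2-\alpha}}{4-\alpha^2}
\le2E\sup_{\|\theta\|_*\le1}\sum\epsilon_t\psi(r_t)^2\langle\theta,\xi_t\rangle^2
\le4E\Big\|\sum\epsilon_t\psi(r_t)^2\xi_t\Big\| .
\]
The second inequality is the contraction principle \cite[Th.~4.12]{LT}, applied to the maps $x\mapsto x^2/\psi(r_t)^2$, which are $2$-Lipschitz for $|x|\le\psi(r_t)^2$. By the type inequality, Jensen's inequality and \eqref{eq:psi}, the last term is at most $4TR^2/(q-1)^2$. This proves \eqref{eq:EQ}.

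Adding a jump $r\xi$ changes $Q_1$ by at most $\psi(r)^2\le R^2/e^2$. By \eqref{eq:bern}, and \eqref{eq:psi} with $q=2$,
\begin{equation}\label{eq:Lambda}
P(Q_1>\Lambda)\le\delta,\qquad\text{where }\Lambda=EQ_1+\ell R^2+\frac{\ell^2R^2}{6e^2}.
\end{equation}

\smallskip\noindent
\emph{Step 2: a two-point inequality.} For $a,b\in[-\ell,\ell]$, set
\[
B(a,b)=\int_a^b(x-a)\varphi(x)dx\ge0,\qquad
\chi(a,b)=\Big(1-\frac{B(a,b)}{\varphi(b)}\Big)_+ .
\]
With $u=\Phi(a)$ and $v=\Phi(b)$, one has $B(a,b)=I(u)+I'(u)(v-u)-I(v)$. We claim that
\begin{equation}\label{eq:two}
|b-a|\le\sqrt{1-\chi^2}+2\ell(1-\chi).
\end{equation}
This is clear if $\chi=0$. Otherwise let $\Delta=|b-a|$ and $z=1-\chi=B(a,b)/\varphi(b)$. The function $\log\varphi$ is $\ell$-Lipschitz on $[-\ell,\ell]$, and $e^{-x}\ge(2-x)/(2+x)$ for $x\ge0$. Therefore
\[
z\ge\int_0^\Delta(\Delta-x)e^{-\ell x}dx=\frac{e^{-\ell\Delta}-1+\ell\Delta}{\ell^2}\ge\frac{\Delta^2}{2+\ell\Delta}.
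\]
It follows that $\Delta\le\sqrt{2z}+\ell z$. Since $2z=1-\chi^2+z^2$ and $\ell\ge1$, we obtain \eqref{eq:two}.

\smallskip\noindent
\emph{Step 3: the martingale.} Assume for now that $g$ takes its values in $[\Phi(-\ell),\Phi(\ell)]$. Let $F(t,y)=Eg(y+Y(1)-Y(t))$. Then $M_t=F(t,Y(t))$ and $\nabla F(t,Y(t))$ are bounded martingales, with terminal values $g(Y_R)$ and $\nabla g(Y_R)$. Put
\[
a_t=\Phi^{-1}(M_{t-}),\qquad b_t=\Phi^{-1}(M_t),\qquad W_t=\prod_{u\le t}\chi(a_u,b_u),
\]
and $\tau=1\wedge\inf\{t:Q_t>\Lambda\}$. We have $|b_t-a_t|=O(r_t)$ and $B(a_t,b_t)=O(r_t^2)$, with non-random constants. So all the sums below converge absolutely and are integrable, and $W$ is a non-increasing pure jump process with values in $[0,1]$. As $M$ has no continuous martingale part, It\^o's formula gives
\begin{multline*}
W_tI(M_t)+\sum_{u\le t}W_{u-}\big[B(a_u,b_u)+(1-\chi(a_u,b_u))\varphi(b_u)\big]\\
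=I(M_0)+\int_0^tW_{u-}I'(M_{u-})\,dM_u .
\end{multline*}
The bracket is at most $2B(a_u,b_u)$. Also $P(\tau<1)\le\delta$ by \eqref{eq:Lambda}, and $I\le\varphi(0)$. Taking expectations at time $\tau$,
\begin{equation}\label{eq:ito}
I(Eg(Y_R))\le EI(g(Y_R))+\varphi(0)\delta+2E\sum_{t\le\tau}W_{t-}B(a_t,b_t).
\end{equation}

Fix $t$ and $\xi$, and let $b(r)=\Phi^{-1}(F(t,Y(t-)+r\xi))$. Then
\[
\frac d{dr}B(a_t,b(r))=(b(r)-a_t)\langle\nabla F(t,Y(t-)+r\xi),\xi\rangle .
\]
Since $B(a_t,b(r))=O(r^2)$ and $\psi(R)=0$, integration by parts yields
\[
\int_0^RB(a_t,b(r))\frac{dr}{r^{1+\alpha}}
=\int_0^R(b(r)-a_t)\,\psi(r)\,\langle\nabla F(t,Y(t-)+r\xi),\xi\rangle\frac{dr}{r^{1+\alpha}} .
\]
Multiply by the predictable factor $W_{t-}\ind_{t\le\tau}$, integrate against $\sigma(d\xi)\,dt\,dP$, and use the compensation formula on both sides. This gives
\begin{align}
E\sum_{t\le\tau}W_{t-}B(a_t,b_t)
&=E\sum_{t\le\tau}W_{t-}(b_t-a_t)\psi(r_t)\langle\nabla F(t,Y(t)),\xi_t\rangle\nonumber\\
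&=E\langle\nabla g(Y_R),V\rangle,\label{eq:V}
\end{align}
where $V=\sum_{t\le\tau}W_{t-}(b_t-a_t)\psi(r_t)\xi_t$. For the last equality, enumerate the jumps by stopping times and apply optional sampling at each of them.

By \eqref{eq:two},
\[
W_{t-}|b_t-a_t|\le\sqrt{W_{t-}^2-W_t^2}+2\ell(W_{t-}-W_t).
\]
Both $\sum(W_{t-}^2-W_t^2)$ and $\sum(W_{t-}-W_t)$ are at most $1$. Testing $V$ against $\theta$ and using the Cauchy--Schwarz inequality, we get $\|V\|\le\sqrt{Q_\tau}+2\ell R/e$. By \eqref{eq:EQ},
\[
Q_\tau\le\Lambda+\frac{R^2}{e^2}\le\frac{\kappa^\alpha R^{2-\alpha}}{2+\alpha}+5.2\,\gamma^2\ell^2R^2 .
\]
Since $4/(2+\alpha)\le e^{(2-\alpha)/2}$, we also have
\[
2\Big(\frac{\kappa^\alpha R^{2-\alpha}}{2+\alpha}\Big)^{1/2}\le\kappa^{\alpha/2}(\sqrt eR)^{1-\alpha/2}\le\kappa+\sqrt eR .
\]
Altogether $2\|V\|\le\kappa+8\gamma\ell R\le K$. With \eqref{eq:ito} and \eqref{eq:V}, this proves \eqref{eq:bob} with remainder $\varphi(0)\delta$.

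For a general $g$, apply this to $\tilde g=c+(1-2c)g$ with $c=\Phi(-\ell)$. We have $I(E\tilde g)\ge I(Eg)$, $\|\nabla\tilde g\|_*\le\|\nabla g\|_*$, and $I(\tilde g)\le I(g)+I(c)=I(g)+\varphi(0)\delta$.
\end{proof}

\subsection{Lower and intermediate ranges}\label{sec:finite}

For $\eps\in(0,1/2)$, let $\Phi_\eps=\eps+(1-2\eps)\Phi$. Let $I_\eps=\Phi_\eps'\circ\Phi_\eps^{-1}$ on $(\eps,1-\eps)$, and $I_\eps=0$ elsewhere.

\begin{prop}\label{prop:borell}
Let $\alpha\in(0,2)$, let $(\kappa,\gamma)$ be as in {\rm(i)} or {\rm(ii)}, let $\eps\in(0,1/2)$, and set
\[
K_\eps=\kappa+12\gamma\rho\,(2/\eps)^{1/\alpha}\sqrt{\log(2/\eps)} .
\]
Every Borel set $A$ satisfies $\mu^+(A)\ge I_\eps(\mu(A))/K_\eps$. For $t\in\rit$ and $x>0$,
\begin{equation}\label{eq:borell}
\mu(A)\ge\Phi_\eps(t)\quad\Longrightarrow\quad\mu(A_x)\ge\Phi_\eps(t+x/K_\eps).
\end{equation}
In particular, if $f$ is $1$-Lipschitz and $m$ is a median of $f(X)$,
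\begin{equation}\label{eq:devfin}
P(f(X)-m\ge x)\le\eps+(1-2\eps)\bar\Phi(x/K_\eps),\qquad x>0 .
\end{equation}
The same holds for the law of $Y_R$, with $(\eps,K_\eps)$ replaced by the pair $(\delta,K)$ of Lemma \ref{lem}.
\end{prop}

\begin{proof}
The function $\tilde I(u,v)=(u+v)I(u/(u+v))$ is concave, homogeneous and non-negative on $\rit_+^2$. It is thus superadditive and non-decreasing in each variable.

Take $\delta=\eps/2$ and $R=\rho\delta^{-1/\alpha}$, so that $K=K_\eps$ and $\omega:=P(N_R=0)\ge1-\delta$. Let $g$ be a test function with $p=Eg(X)\in(\eps,1-\eps)$. On $\{N_R=0\}$ we have $X=Y_R$. Hence $\omega Eg(Y_R)\ge p-\delta$ and $\omega E(1-g(Y_R))\ge1-p-\delta$, and so
\[
\omega I(Eg(Y_R))\ge\tilde I(p-\eps,1-p-\eps)+\tilde I(\delta,\delta)=I_\eps(p)+2\varphi(0)\delta .
\]
Multiplying \eqref{eq:bob} by $\omega$, we obtain
\begin{equation}\label{eq:func}
I_\eps(Eg(X))\le EI(g(X))+K_\eps E\|\nabla g(X)\|_* ,
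\end{equation}
which is trivial for the other values of $p$. For $Y_R$, argue in the same way with $\omega=1$ and $\eps=\delta$.

Let $h,\eta>0$. Mollifying a function of the distance to $A$ gives a test function with $\ind_A\le g\le\ind_{A_h}$ and $\|\nabla g\|_*\le(1+\eta)/h$. Both $I(g)$ and $\nabla g$ vanish outside $A_h\setminus A$. So if $\mu^+(A)<\infty$, there are test functions $g_n$ such that
\begin{equation}\label{eq:approx}
Eg_n(X)\to\mu(A),\qquad EI(g_n(X))\to0,\qquad\limsup_n E\|\nabla g_n(X)\|_*\le\mu^+(A).
\end{equation}
The bound on $\mu^+(A)$ now follows from \eqref{eq:func}.

To prove \eqref{eq:borell}, we may assume $\mu(A_x)<1-\eps$. The function $y\mapsto\Phi_\eps^{-1}(\mu(A_y))$ is then non-decreasing on $(0,x]$ and at least $t$. Since $(A_y)_h\subset A_{y+h}$, its derivative is at least $1/K_\eps$ almost everywhere, and we integrate. Finally, \eqref{eq:devfin} is the case $A=\{f\le m\}$, $t=0$.
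\end{proof}

\begin{Rem}[Comments on the ranges]\leavevmode
\begin{itemize}
\item With $\eps=1/4$, \eqref{eq:devfin} gives, for every $\alpha\in(0,2)$,
\[
P(f(X)-m\ge x)\le\frac12-\frac{x}{6K_{1/4}},\qquad0<x\le K_{1/4}.
\]
The lower range for $\alpha\le1$ was left open in \cite{BH}. No such bound holds for the general Poisson functionals considered there, which are only assumed to change by at most $\|y\|$ when a jump $y$ is added. Indeed, take $x\ind_{\{N_R\ge1\}}$ with $x\le R$ and $P(N_R\ge1)$ just below $1/2$.

\item Let $\eta\in(0,1)$ and $N=(\kappa/\rho)^\alpha$. If $N\ge N_0(\eta,\gamma)$, then
\[
P(f(X)-m\ge x)\le(1+\eta)\,\bar\Phi\Big(\frac x{(1+\eta)\kappa}\Big),\qquad0<x\le\kappa\sqrt{2\log N}.
\]
To see this, take $\eps=\eta\bar\Phi(\sqrt{2\log N}/(1+\eta))$. Then $N\eps$ grows like a positive power of $N$, so $K_\eps/\kappa\to1$ as $N\to\infty$, uniformly in $\alpha$. As $N\le\alpha/(2-\alpha)$, this statement concerns $\alpha$ close to $2$.
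\end{itemize}
\end{Rem}

\begin{Rem}[The Gaussian limit]
Take the Euclidean norm, $X$ symmetric, and $\sigma$ uniform with mass $(2-\alpha)d$. As $\alpha\to2$, $X$ converges to a standard Gaussian vector, while $\kappa=1$ in (i) and $\rho\to0$. Letting $\alpha\to2$ and then $\eps\to0$ in \eqref{eq:borell} gives the isoperimetric inequality of \cite{Bor,ST} in every dimension. In this normalization, the bounds of \cite{BH} lead to $e^{-x^2/(2d)}$.
\end{Rem}

\subsection{The whole range for the deviation}\label{sec:whole}

From now on $\alpha\in[\alpha_0,2)$, with $\alpha_0>0$ fixed. The constants $c,C>0$, and the terms $o(1)$ as $p\to0$, depend only on $\alpha_0$ and $\gamma$, and on any auxiliary parameter declared fixed. We write
\[
L=\log(1/p),\qquad D(p)=\max\big\{\kappa\sqrt{2L},\ \rho p^{-1/\alpha}\big\}.
\]

\begin{prop}\label{prop:dev}
Let $\alpha\in[\alpha_0,2)$ and let $(\kappa,\gamma)$ be as in {\rm(i)} or {\rm(ii)}. If $f$ is $1$-Lipschitz and $m$ is a median of $f(X)$, then for all $x>0$,
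\begin{equation}\label{eq:FN}
P(f(X)-m\ge Cx)\le\max\big\{e^{-x^2/(2\kappa^2)},\,(\rho/x)^\alpha\big\}.
\end{equation}
For any $\eta>0$, one can take $C=1+\eta$ when the right-hand side is at most some $p_0(\eta,\alpha_0,\gamma)>0$.
\end{prop}

\begin{proof}
Let $p$ be the right-hand side, so that $x=D(p)$. We first take $p$ small and use the classical one-big-jump decomposition. Choose $R=\rho p^{-2/(3\alpha)}$ and $\delta=p^2$. Then $EN_R=p^{2/3}$, and the constant of Lemma \ref{lem} satisfies
\[
K\sqrt{2L}\le(1+24\gamma Lp^{1/6})\,x=(1+o(1))\,x .
\]
Moreover, $P(f(Y_R)\le m)\ge1/2-p^{2/3}\ge\Phi_\delta(-1)$. By \eqref{eq:borell} for $Y_R$, for each fixed $u>0$,
\[
P(f(Y_R)-m\ge ux)\le p^2+\bar\Phi(ux/K-1)\le p^2+p^{u^2-o(1)} .
\]
Separating the cases $N_R=1$ and $N_R\ge2$, we also have
\[
P(\|Z_R\|\ge ux)\le(\rho/(ux))^\alpha+p^{4/3}\le u^{-\alpha}p+p^{4/3}.
\]
Fix $\eta>0$, and suppose that $f(X)-m\ge(1+2\eta)x$. Then either one of the independent variables $f(Y_R)-m$ and $\|Z_R\|$ is at least $(1+\eta)x$, or both are at least $\eta x$. This has probability at most $(1+\eta)^{-\alpha_0}p+o(p)$, which is less than $p$ for small $p$. The second assertion follows.

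For $p_0\le p\le1/2$ we have $D(p_0)\le CD(p)$, and for $p>1/2$ the bound is trivial. This gives the first assertion.
\end{proof}

\begin{Rem}[Deviation from the mean]
If $\alpha_0>1$, integrating \eqref{eq:FN} for $f$ and $-f$ gives $|Ef(X)-m|\le C(\kappa+\rho)=o(D(p))$. The second assertion of Proposition \ref{prop:dev} then holds with $Ef(X)$ in place of $m$.
\end{Rem}

\subsection{The whole range for the boundary measure}\label{sec:profile}

For $p\in(0,1/2]$, put $\beta=1+1/\alpha$ and
\begin{equation}\label{eq:J}
G=\frac{I(p)}\kappa,\qquad H=\frac{\alpha p^\beta}\rho,\qquad
J(p)=\min_{0\le t\le1}\big\{(1-t)G+t^\beta H\big\}.
\end{equation}
Here $G$ is the Gaussian profile, and $H$ is the density of a Pareto law at its upper $p$-quantile. The minimum is attained at $t=\min\{1,(G/(\beta H))^\alpha\}$, and
\[
2^{-\beta}\min(G,H)\le J(p)\le\min(G,H).
\]

\begin{prop}\label{prop:iso}
Let $\alpha\in[\alpha_0,2)$ and let $(\kappa,\gamma)$ be as in {\rm(i)} or {\rm(ii)}. If $A$ is a Borel set and $p=\min(\mu(A),1-\mu(A))>0$, then
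\[
\mu^+(A)\ge\max\Big\{c,\ 1-\frac C{\log(1/p)}\Big\}\,J(p).
\]
\end{prop}

\begin{proof}
Apply Proposition \ref{prop:borell} with $\eps=p/2$. By concavity, $I_\eps(p)\ge I(p)/2$. Since $I(p)\ge cp\sqrt{\log(4/p)}$, we get $\mu^+(A)\ge c\min(G,H)\ge cJ(p)$.

For the other bound we may assume that $p$ is small, by enlarging $C$. In view of \eqref{eq:approx} and the symmetry $g\mapsto1-g$, it is enough to show that every test function with $Eg(X)=p$ satisfies
\begin{equation}\label{eq:goal}
E\|\nabla g(X)\|_*+\kappa^{-1}EI(g(X))\ge(1-C/L)J(p).
\end{equation}

Let $r(w)=\rho w^{-1/\alpha}$. The jumps of $X$ are the vectors $r(w_i)\xi_i$, where $(w_i)$ is a unit rate Poisson process on $(0,\infty)$ with independent marks $\xi_i$ of law $\sigma/s$. Put $w_*=p^{2/3}$, $R_*=r(w_*)$, and
\[
k(w)=e^{-w_*}\int_SEg(Y_{R_*}+r(w)\xi)\frac{\sigma(d\xi)}s\in[0,1],\qquad0<w\le w_* .
\]
Let $\Omega_w=\{N_{R_*}=N_{r(w)}=1\}$. Since $|r'(w)|=\rho w^{-\beta}/\alpha$,
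\begin{equation}\label{eq:k}
E[g(X);\Omega_w]=\int_0^wk(u)du,\qquad
E[\|\nabla g(X)\|_*;\Omega_w]\ge\frac\alpha\rho\int_0^wu^\beta|k'(u)|du .
\end{equation}
In particular $\int_0^{w_*}k\le p$. The integral of $1/w$ over $[p^{3/4},p^{2/3}]$ is $L/12$, so this interval contains a point $w$ with $wk(w)\le12p/L$. We fix such a $w$, truncate at $R=r(w)$, and define $t\in[0,1]$ by
\[
E[g(X);N_R\ge1]=tp .
\]

Consider first the event $\{N_R\ge1\}$. For $y\in(k(w),1)$, let $n(y)$ be the Lebesgue measure of $\{u<w:k(u)>y\}$. If this set is not empty, then $k$ equals $y$ at its supremum, which is at least $n(y)$. The one-dimensional co-area formula and Jensen's inequality give
\[
\int_0^wu^\beta|k'(u)|du\ge\int_{k(w)}^1n(y)^\beta dy\ge\Big(\int_{k(w)}^1n(y)dy\Big)^\beta\ge\Big(\int_0^wk(u)du-wk(w)\Big)_+^\beta .
\]
We have $\Omega_w\subset\{N_R\ge1\}\subset\Omega_w\cup\{N_{R_*}\ge2\}$, hence $\int_0^wk\ge tp-p^{4/3}$. By \eqref{eq:k},
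\begin{equation}\label{eq:big}
E[\|\nabla g(X)\|_*;N_R\ge1]\ge t_2^\beta H,\qquad t_2=(t-13/L)_+ .
\end{equation}

Consider next the event $\{N_R=0\}$, which has probability $e^{-w}$. We have $Eg(Y_R)=e^w(1-t)p\le1/2$, so $I(Eg(Y_R))\ge(1-t)I(p)$. Lemma \ref{lem} with $\delta=p^2$, multiplied by $e^{-w}$, gives for small $p$
\begin{equation}\label{eq:small}
E[\|\nabla g(X)\|_*;N_R=0]+\kappa^{-1}EI(g(X))\ge t_1\frac{I(p)}K,\qquad t_1=(1-t-1/L)_+ .
\end{equation}
Since $R\le\rho p^{-3/(4\alpha)}$, we have $K/I(p)\le1/G+Cp^{1/8}/H$. Thus, for small $p$,
\[
I(p)/K\ge(1-1/L)G',\qquad G'=\min(G,\beta H).
\]
Replacing $G$ by $G'$ does not change the minimum in \eqref{eq:J}. With $z=t_1+t_2\in[1-14/L,1]$,
\[
t_1G'+t_2^\beta H\ge z^\beta\big((t_1/z)G'+(t_2/z)^\beta H\big)\ge z^\beta J(p).
\]
Adding \eqref{eq:big} and \eqref{eq:small} therefore proves \eqref{eq:goal}.
\end{proof}

\section{Banach space of infinite dimension}\label{sec:opt}

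Let $\BB$ be an infinite-dimensional real Banach space, and let $0<\lambda\le s$ now be given numbers. Denote by $\mathcal C$ the class of $\alpha$-stable laws on finite-dimensional subspaces of $\BB$ for which the first two quantities in \eqref{eq:sl} are at most $s$ and $\lambda$. The worst deviation and the worst boundary measure over $\mathcal C$ are
\begin{align*}
x_\BB(p)&=\sup\{x:\ P(f(X)-m\ge x)>p\text{ for some law in $\mathcal C$ and $1$-Lipschitz $f$}\},\\
\mathcal I_\BB(p)&=\lim_{h\downarrow0}\ \inf\{\mu^+(A):\ \mu\in\mathcal C,\ |\mu(A)-p|\le h\}.
\end{align*}
The space $\BB$ has \emph{non-trivial type} if it has type $q$ for some $q>1$. Examples are Hilbert spaces and the spaces $L^r$, $1<r<\infty$.

\begin{prop}\label{prop:main}
Define $D(p)$ and $J(p)$ with $\rho=(s/\alpha)^{1/\alpha}$ and
\[
\kappa^\alpha=\begin{cases}\lambda/(2-\alpha)&\text{if $\BB$ has non-trivial type,}\\ s/(2-\alpha)&\text{otherwise.}\end{cases}
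\]
For fixed $\BB$ and $\alpha_0>0$, the following holds as $p\to0$, uniformly in $\alpha\in[\alpha_0,2)$ and $0<\lambda\le s$:
\[
x_\BB(p)=(1+o(1))D(p),\qquad(1-o(1))J(p)\le\mathcal I_\BB(p)\le CJ(p).
\]
Moreover, $\mathcal I_\BB(p)=(1+o(1))J(p)$, uniformly in the same sense, if $\BB$ has no non-trivial type. If $\BB$ has non-trivial type, this equivalence holds when both $p\to0$ and $\lambda/s\to0$.
\end{prop}

We use the following classical facts.
\begin{itemize}
\item For all $n$ and $\eta>0$, $\BB$ contains a subspace $(1+\eta)$-isomorphic to $\ell_2^n$ (Dvoretzky's theorem, see \cite[Ch.~9]{LT}). If $\BB$ has no non-trivial type, the same is true of $\ell_1^n$ \cite{P}. It is then true of the $\ell_1$-sums $\ell_1^n(\ell_2^k)$, by Dvoretzky's theorem in $\ell_1$.
\item A stable vector satisfies $P(\|X\|>x)\sim\nu(\|y\|>x)$ as $x\to\infty$ \cite[Th.~4.4.8]{SaT}.
\item Let $V_j\ge0$ be i.i.d.\ with $P(V_1>x)\sim a/(\alpha x^\alpha)$. For suitable constants $c_n$, the pair $(n^{-1/\alpha}\sum_{j\le n}V_j-c_n,\ n^{-1/\alpha}\max_{j\le n}V_j)$ converges in law to $(\zeta_a,U_a)$, see \cite{R}. Here $\zeta_a$ is stable with L\'evy measure $ar^{-1-\alpha}dr$ on $(0,\infty)$, centered if $\alpha>1$, and $U_a$ is its largest jump. Thus $P(U_a\le x)=\exp(-a/(\alpha x^\alpha))$. We set $\zeta_0=U_0=0$.
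\end{itemize}

\begin{proof}
The function $D$ is non-decreasing and $J$ is non-increasing in $(\kappa,\rho)$. So the upper bound on $x_\BB$ and the lower bound on $\mathcal I_\BB$ follow from Propositions \ref{prop:dev} and \ref{prop:iso}. The opposite bounds come from examples.

\smallskip\noindent
\emph{Step 1: two constructions.} Call a pair $(\zeta,U)$ \emph{attainable} if it is a limit in law of pairs $(f_n(X_n),g_n(X_n))$, where $X_n$ has its law in $\mathcal C$ and $f_n,g_n$ are $1$-Lipschitz. We may build $X_n$ in any space which $\BB$ contains almost isometrically. Indeed, passing to a norm between $\|\cdot\|$ and $(1+1/n)\|\cdot\|$ keeps $f_n,g_n$ $1$-Lipschitz, and multiplies the first two quantities in \eqref{eq:sl} by at most $(1+1/n)^2$. A dilation of ratio $(1+1/n)^{-2/\alpha}$ compensates for this and does not affect the limit.

(a) For any $\BB$ and $0\le a\le\lambda$, the pair $(\zeta_a,U_{s-a})$ with independent components is attainable. In $\ell_2^{n+1}$, take independent coordinates, the first distributed as $\zeta_a$ and the others as $n^{-1/\alpha}\zeta_{s-a}$. The mass is $s$, and the weak second moment is $\max(a,(s-a)/n)\le\lambda$ for large $n$. Use the functions $y_0$ and $\max_{j\ge1}|y_j|$. In particular, $U_s$ is always attainable.

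(b) If $\BB$ has no non-trivial type, the pair formed by $\zeta_s$ and its largest jump $U_s$ is attainable. Fix $k\ge s/\lambda$. In $\ell_1^n(\ell_2^k)$, take $n$ independent rotationally invariant stable blocks, each with spherical mass $s/n$. The total mass is $s$. The dual norm is the maximum of the Euclidean norms of the blocks, so the weak second moment is $s/k\le\lambda$. Use the functions $\sum_j|y_j|_2-c_n$ and $\max_j|y_j|_2$.

From now on, $(\zeta,U)$ is the pair (a) with $a=\lambda$ if $\BB$ has non-trivial type, and the pair (b) otherwise. In both cases
\begin{equation}\label{eq:eta}
2-\alpha\le\alpha(\rho/\kappa)^\alpha .
\end{equation}
For $\alpha\in[3/2,2)$, the characteristic function of $\zeta/\kappa$ is
\[
u\mapsto\exp\Big(\frac{\Gamma(3-\alpha)}{\alpha(\alpha-1)}(-iu)^\alpha\Big).
\]
This expression equals $e^{-u^2/2}$ at $\alpha=2$, and its derivative in $\alpha$ is bounded in modulus by $C|u|e^{-c|u|}$. By Fourier inversion, the density $d_\zeta$ of $\zeta$ satisfies
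\begin{equation}\label{eq:clt}
|P(\zeta>\kappa x)-\bar\Phi(x)|+|\kappa\,d_\zeta(\kappa x)-\varphi(x)|\le C(2-\alpha),\qquad x\in\rit .
\end{equation}

\smallskip\noindent
\emph{Step 2: the deviation.} The variables $U_s$ and $\zeta$ have unique quantiles, so the quantiles of the approximating variables converge. The upper $p$-quantile of $U_s$ exceeds its median by
\[
\rho\Big(\log\frac1{1-p}\Big)^{-1/\alpha}-\rho(\log2)^{-1/\alpha}=(1-o(1))\rho p^{-1/\alpha}.
\]
This settles the case $D(p)=\rho p^{-1/\alpha}$. In the other case, \eqref{eq:eta} gives $2-\alpha\le4pL$. By \eqref{eq:clt}, the median of $\zeta/\kappa$ is $o(1)$ and its upper $p$-quantile is at least $\bar\Phi^{-1}(CpL)=(1-o(1))\sqrt{2L}$. Hence $x_\BB(p)\ge(1-o(1))D(p)$ in both cases.

\smallskip\noindent
\emph{Step 3: the boundary measure.} Suppose that $U$ is non-degenerate, with density $d_U$, and that $P(\zeta>x_0\text{ or }U>x_1)=p$. We claim that
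\begin{equation}\label{eq:union}
\mathcal I_\BB(p)\le d_\zeta(x_0)+d_U(x_1).
\end{equation}
The function $F_n=\max(f_n-x_0,g_n-x_1)$ is $1$-Lipschitz. For $h>0$, there is a point $y\in(0,h)$ at which the distribution function of $F_n(X_n)$ has a derivative at most $P(0<F_n(X_n)\le h)/h$. This derivative bounds the boundary measure of $\{F_n>y\}$. Letting $n\to\infty$ and then $h\to0$ proves \eqref{eq:union}. For the same reason, $\mathcal I_\BB(p)$ is at most the density of $U_s$, or of $\zeta$, at its upper $p$-quantile.

For $0<u\le p$, the density of $U_a$ at its upper $u$-quantile is
\begin{equation}\label{eq:frechet}
\frac{\alpha(1-u)}{(a/\alpha)^{1/\alpha}}\Big(\log\frac1{1-u}\Big)^\beta=(1+o(1))\Big(\frac sa\Big)^{1/\alpha}\frac{\alpha u^\beta}\rho .
\end{equation}
If $G\ge\beta H$, then $J(p)=H$, and $U_s$ gives $\mathcal I_\BB(p)\le(1+o(1))J(p)$.

Assume now that $G<\beta H$. Then $G\le CJ(p)$, and
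\[
(\rho/\kappa)^\alpha\le(3p/I(p))^\alpha p=o(p).
\]
By \eqref{eq:eta}, the error in \eqref{eq:clt} is $o(p)$. Recall also that $I(up)/I(p)\to u$ uniformly for $u\in[0,2]$. Using $\zeta$ alone, we get $\mathcal I_\BB(p)\le(1+o(1))G\le CJ(p)$.

For the exact constant, let $t\in(0,1)$ be the minimizer in \eqref{eq:J}. Choose $x_1$ with $P(U>x_1)=tp$, and then $x_0$ with $P(\zeta>x_0\text{ or }U>x_1)=p$. Since $P(\zeta>x_0)\le p$, \eqref{eq:clt} shows that $x_0/\kappa\to\infty$. The intersection of the two events has probability $o(p)$. In case (a), this follows from independence. In case (b), we have $(\rho/x_1)^\alpha\le2p$, and Mecke's formula gives
\[
P(\zeta>x_0,U>x_1)\le\int_{x_1}^\infty P(\zeta+r>x_0)\frac{s\,dr}{r^{1+\alpha}}
\le2pP(\zeta>x_0-\kappa)+(\rho/\kappa)^\alpha=o(p).
\]
Hence $P(\zeta>x_0)=(1-t)p+o(p)$, and \eqref{eq:clt} yields $d_\zeta(x_0)\le(1-t+o(1))G$. By \eqref{eq:frechet}, $d_U(x_1)=(1+o(1))t^\beta H$. In case (a), this is where $\lambda/s\to0$ is needed. Since $G\le CJ(p)$, \eqref{eq:union} gives $\mathcal I_\BB(p)\le(1+o(1))J(p)$.
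\end{proof}

\begin{Rem}[Comments on Proposition \ref{prop:main}]\leavevmode
\begin{itemize}
\item The bound \eqref{eq:FN} with $\kappa^\alpha=\lambda/(2-\alpha)$ holds with a single constant $C$, for all $\alpha\in[1,2)$ and all finite-dimensional subspaces of $\BB$, if and only if $\BB$ has non-trivial type. Sufficiency is Proposition \ref{prop:dev}. For necessity, fix a small $p$, take $s=1$ and $\lambda=2-\alpha$, and let $\alpha\to2$. The bound would keep $x_\BB(p)$ bounded, whereas $x_\BB(p)\to\infty$ when $\BB$ has no non-trivial type.

\item For $G<\beta H$, one has $J(p)=G\big(1-(G/(\beta H))^\alpha/(1+\alpha)\big)$. When $G=H$ and $\alpha\to2$, the ratio $J(p)/\min(G,H)$ tends to $23/27$. So the smaller of the Gaussian and Pareto profiles is not an asymptotic lower bound in the transition. In Hilbert space, the nearly extremal sets built above are unions of a half-space and the complement of a cube in the remaining coordinates.
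\end{itemize}
\end{Rem}

\end{document}
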